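\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{as}{Assumption}

\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\yr}{y_\mathrm{ref}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\renewcommand{\L}{\mathcal{L}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\cas}{cas}

\title{On forwarding for mixing semilinear systems and set-point regulation of the statistics of randomly forced two-dimensional flows}
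\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Forwarding is extended to dissipative semilinear infinite-dimensional systems with additive noise, with exponential mixing in place of stability of an equilibrium. For a cascade with a finite-dimensional neutrally stable subsystem, a non-resonance condition is shown to be necessary and sufficient for small inputs to accommodate all reference offsets of proportional size. Under this condition, a finite-dimensional controller keeps exponential moments of the closed loop bounded from every initial state. The main application concerns the Navier--Stokes equations on the two-dimensional torus, forced on a finite saturating set of Fourier modes by white noise and a constant force. The outputs are any finite number of at most quadratic functions of finitely many modes, linearly independent modulo constants. At every viscosity, one scalar input with any nonzero smooth profile regulates their means to all references near the open-loop values, despite small model errors. Time averages converge almost surely. Expectations converge exponentially if the integrator carries white noise of any positive intensity.
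\end{abstract}

\section{Introduction}

Forwarding \cite{MazPra96} stabilizes cascades in which a plant drives a neutrally stable system, such as the integrator of a tracking error. Its central object is a map $\M$ that accumulates the future output of the uncontrolled plant. For partial differential equations, the method has mostly been developed for linear dynamics, possibly with an input nonlinearity \cite{Ter20,MarBri21,DavLis26}. Nonlinear contraction semigroups are treated in \cite{VanBri23}. Our starting point is the work of Vanspranghe, Brivadis and Paunonen \cite{VBP23}, who weaken contraction to semiglobal exponential stability and obtain $\M$ from a nonlinear Sylvester equation. Passivity offers another route to nonlinear integral control \cite{VLPW25}.

The regulation results in this literature steer the plant to an equilibrium, and their range conditions ask for at least as many inputs as outputs, as in the linear theory \cite{Dav76}. Both features are restrictive for a fluid at large Reynolds number. There, one often accepts that the flow keeps fluctuating and wishes only to prescribe some of its statistics, for example a mean profile or the energy of certain modes.

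We show that forwarding solves this problem. The construction of $\M$ requires only that the \emph{law} of the plant forget the initial state. The range condition of \cite{VBP23}, which involves $\d\M$ and the input operator $g$ at the equilibrium, is then replaced by a condition on the matrix
\[
\Gamma=\int \d\M(x)g(x)g(x)^*\d\M(x)^*\,\mu(\d x),
\]
where $\mu$ is the invariant measure. This matrix can be invertible with a single input and many outputs. Under dissipativity and mixing assumptions, we prove that $\Gamma$ determines whether inputs of small size $\kappa$ can handle all reference offsets of order $\kappa$. When they can, $p$ outputs are regulated with $p$ integrators and $p$ further scalar measurements. The map $\M$, whose evaluation is identified in \cite{VBP23} as the obstacle to implementation, enters the controller only through $p$ constant matrices.

The main result is Theorem \ref{th:NS}. It concerns the two-dimensional Navier--Stokes equations with the degenerate forcing of Hairer and Mattingly \cite{HM08}. For every viscosity and every nonzero smooth actuator profile, it gives robust regulation of any finite family of at most quadratic functions of finitely many modes that are linearly independent modulo constants. The result is global in the initial state and local in the reference. If the integrator carries some white noise, the closed loop is exponentially mixing and the expected output converges exponentially to the reference.

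The closest earlier work belongs to linear response theory. Hairer and Majda \cite{HaiMaj10} differentiate stationary statistics with respect to a parameter under the mixing hypothesis that we use. Galatolo and Pollicott \cite{GalPol17} and Galatolo and Giulietti \cite{GalGiu19} seek perturbations of a map with a prescribed first-order effect on its invariant measure. Majda and Qi \cite{MajQi17} use response approximations to control the statistical energy of turbulent models. Integral control of means is known for reaction networks \cite{BriGup16}, and it can also destroy ergodicity \cite{Fio19}. We are not aware of an earlier theorem on exact, robust, closed-loop regulation of this kind for a fluid equation.

Several tools are borrowed. Correcting a Lyapunov function by the solution of a Poisson equation is classical in stochastic approximation \cite{BMP90}. Our proof of closed-loop mixing adapts arguments from \cite{HM06,HM08,HaiMaj10}, with a compactness step in the spirit of \cite{KNS20}. The proof of non-resonance combines the transfer from high to low frequencies used in \cite{BouPav08} with geometric optics for the linearized Euler equation \cite{FriVis91,LifHam91}.

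\paragraph*{Organization of the paper}
Section \ref{sec:stab} stabilizes the cascade, given a graph that is invariant in the mean. Section \ref{sec:syl} constructs this graph and derives the non-resonance condition. Section \ref{sec:reg} treats set-point regulation and Section \ref{sec:flow} the Navier--Stokes equations. Two proofs are deferred to Appendix \ref{sec:app}.

\paragraph*{Notation}
Euclidean norms are written $|\cdot|$, and other norms $\|\cdot\|$. The Fr\'echet differential of $\phi$ is $\d\phi$. The space $\C^1_b$ consists of the $\C^1$ maps for which $\sup\|\phi\|+\sup\|\d\phi\|$ is finite. We set
\[
\|\phi\|_{[\eps]}\triangleq\sup_x e^{-\eps\|x\|^2}\big(|\phi(x)|+\|\d\phi(x)\|\big),\qquad \mu(\phi)\triangleq\int\phi\,\d\mu .
\]
On a separable Hilbert space, test functions in $\C^1_b$ determine weak convergence of probability measures, and the dual norm of $\C^1_b$ is a complete metric for this convergence. The constant $C$ may change from line to line.

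\section{Stabilization of cascade systems}\label{sec:stab}

Let $A$ generate a strongly continuous semigroup on a separable real Hilbert space $X$, and let $X_{-1}$ be the dual of the domain of $A^*$ with pivot $X$. The input space $U$ and the output space $Y=\R^p$ are Euclidean. We study the cascade
\begin{subequations}\label{eq:cascade}
\begin{align}
\d x&=[Ax+f(x)+g(x)u+d(t,x)]\,\d t+Q\,\d W,\\
\d z&=[Sz+h(x)-\yr(t)]\,\d t+\sigma\,\d\tilde W,\label{eq:z}
\end{align}
\end{subequations}
where:
\begin{itemize}
\item $f:X\to X_{-1}$ is Lipschitz on bounded sets and $g\in\C^1_b(X,\L(U,X))$;
\item $h\in\C^1(X,Y)$ satisfies $\|\d h(x)\|\leq C(1+\|x\|)$, and $S\in\L(Y)$ satisfies $S^*=-S$;
\item $W$ and $\tilde W$ are independent standard Brownian motions in $\R^m$ and $Y$, $Q\in\L(\R^m,X)$ and $\sigma\geq0$;
\item the model error $d$ and the reference $\yr$ are bounded and measurable, and $d$ is Lipschitz in $x$ uniformly in $t$.
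\end{itemize}
The term $\sigma\,\d\tilde W$ represents measurement noise, or a dither added by the controller. The hypotheses on the plant refer to the equation
\begin{equation}\label{eq:forced}
x_t=x_0+\int_0^t[Ax_s+f(x_s)+v_s]\,\d s+QW_t\quad\text{in }X_{-1}.
\end{equation}
An $X$-valued process $v$ is \emph{admissible} if it is progressively measurable for the filtration of $(W,\tilde W)$ and $\|v\|_\infty\leq1$.

\begin{as}[Dissipativity]\label{as:diss}
For every $x_0\in X$, every continuous path $W$ starting at $0$ and every measurable $v$ bounded by $1$, equation \eqref{eq:forced} has a unique solution $x^v\in\C(\R^+,X)$. Its restriction to $[0,T]$ depends continuously on $(x_0,W,v)\in X\times\C([0,T])\times L^1(0,T;X)$, and
\begin{equation}\label{eq:pathlip}
\|x^v_t-x^{v'}_t\|\leq\Lambda(T,x_0,W)\int_0^t\|v_s-v'_s\|\,\d s,\qquad t\leq T.
\end{equation}
Moreover, there are $\eps_0,\alpha,c_0>0$ such that, with $V(x)\triangleq e^{\eps_0\|x\|^2/8}$, all $x_0$ and all admissible $v$ satisfy
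\begin{align}
\E\,e^{\eps\|x_t^v\|^2}&\leq c_0\exp(\eps e^{-\alpha t}\|x_0\|^2),&& 0<\eps\leq\eps_0,\ t\geq0,\label{eq:mom}\\
\E\|x^v_t-x^0_t\|^2&\leq C_T\,t^2\|v\|_\infty^2V(x_0),&& t\leq T.\label{eq:sens}
\end{align}
\end{as}

These estimates allow nearby trajectories to separate exponentially. By freezing the past of the noise, they can be restarted at any deterministic time. Let $P_t\phi(x_0)\triangleq\E\phi(x^0_t)$ be the Markov semigroup of the uncontrolled plant.

\begin{as}[Mixing]\label{as:mix}
There is a probability measure $\mu$ on $X$ such that, for every $\phi\in\C^1_b(X,\R)$, $P_t\phi\to\mu(\phi)$ uniformly on bounded sets as $t\to+\infty$.
\end{as}

By \eqref{eq:mom}, $\mu(V^8)$ is finite. We write $\bar y\triangleq\mu(h)$ for the open-loop mean output.

\begin{as}[Invariant graph in the mean]\label{as:graph}
There is $\M\in\C^1(X,Y)$, with $|\M(x)|\leq C(1+\|x\|^2)$ and $\|\M\|_{[\eps]}<\infty$ for all $\eps>0$, such that
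\begin{equation}\label{eq:syl}
e^{-tS}P_t\M=\M+\int_0^te^{-sS}(P_sh-\bar y)\,\d s,\qquad t\geq0.
\end{equation}
\end{as}

Formally, \eqref{eq:syl} reads $\d\M\,(A+f)+\frac12\operatorname{tr}(Q^*\d^2\M\,Q)=S\M+h-\bar y$. This is the nonlinear Sylvester equation of \cite{VBP23} with an It\^o term. Second derivatives of $\M$ will not be needed.

Set $G(x)\triangleq\d\M(x)g(x)$. For a gain $K\in\C^1_b(X,\L(U,Y))$ and $\kappa>0$, consider the feedback
\begin{equation}\label{eq:fb}
u=\kappa K(x)^*\sat(z),\qquad \sat(z)\triangleq z/\sqrt{1+|z|^2}.
\end{equation}
Classical forwarding suggests $K=G$. We only require that the matrix $R\triangleq\mu(GK^*)$ satisfy
\begin{equation}\label{eq:pos}
\lim_{T\to+\infty}\frac1T\int_0^T\langle Re^{tS}\theta,e^{tS}\theta\rangle\,\d t>0,\qquad\forall\theta\in Y\setminus\{0\}.
\end{equation}
The limit exists because the integrand is a trigonometric polynomial. Condition \eqref{eq:pos} is preserved by changes of $K$ that are small in $L^2(\mu)$. Assumptions \ref{as:diss}--\ref{as:graph} are in force throughout this section.

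\begin{theo}[Well-posedness]\label{th:wp}
If $\kappa\|g\|_\infty\|K\|_\infty+\|d\|_\infty\leq1$, the closed loop \eqref{eq:cascade}, \eqref{eq:fb} has a unique global, continuous, adapted solution from every initial state.
\end{theo}

\begin{proof}
Fix the noise paths and $T>0$. Given $v$ in the unit ball of $L^\infty(0,T;X)$, solve \eqref{eq:forced} and \eqref{eq:z}, and let $\mathcal Fv\triangleq g(x)u+d(\cdot,x)$ with $u$ as in \eqref{eq:fb}. The map $\mathcal F$ preserves the ball. By \eqref{eq:pathlip}, $\|(\mathcal Fv-\mathcal Fv')_t\|\leq C\int_0^t\|v-v'\|$. The Picard iterates from $v=0$ are adapted and converge to the unique fixed point.
\end{proof}

The stability analysis uses the forwarding coordinate $\eta\triangleq z-\M(x)$ and its increment $\Xi_t\triangleq e^{-tS}\eta_t-\eta_0$.

\begin{lem}\label{lem:resp}
Let $v$ be admissible, $x=x^v$, and let $z$ solve \eqref{eq:z}. Then
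\begin{equation}\label{eq:resp}
\E\,\Xi_t=-\E\int_0^te^{-sS}\big[\d\M(x_s)v_s+\yr(s)-\bar y\big]\,\d s.
\end{equation}
\end{lem}

\begin{proof}
Let $I(t)$ be the expectation of $e^{-tS}\M(x_t)-\int_0^te^{-sS}(h(x_s)-\bar y)\,\d s$. Fix $t$ and let $\hat x$ be the solution obtained by switching $v$ off after time $t$. Conditioning on the past and using \eqref{eq:syl},
\[
I(t+\tau)-I(t)=\E\Big[e^{-(t+\tau)S}\big(\M(x_{t+\tau})-\M(\hat x_{t+\tau})\big)-\int_t^{t+\tau}e^{-sS}\big(h(x_s)-h(\hat x_s)\big)\d s\Big].
\]
Since $V$ is convex, $\d\M$ and $\d h$ are bounded by $C(V(x)+V(\hat x))$ on the segment $[x,\hat x]$. By \eqref{eq:mom}, \eqref{eq:sens} and H\"older's inequality, the bracket is $O(\tau)$ in $L^{8/5}$, locally uniformly in $t$. Hence $I$ is locally Lipschitz.

Almost every $t$ is almost surely a Lebesgue point of $v$. At such a point, $(x_{t+\tau}-\hat x_{t+\tau})/\tau$ is bounded in $X$ by \eqref{eq:pathlip} and tends to $v_t$ in $X_{-1}$ by \eqref{eq:forced}. It therefore tends to $v_t$ weakly in $X$. Continuity of $\d\M$ and uniform integrability give $I'(t)=\E[e^{-tS}\d\M(x_t)v_t]$. Integrate this identity and subtract it from the variation of constants formula for $\E z_t$.
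\end{proof}

\begin{lem}\label{lem:av}
Let $H$ be a continuous map from $X$ to a Euclidean space with $|H|\leq CV^{1/2}$, and let $\delta>0$. For every sufficiently large $T$ there is $b_T>0$ such that
\[
\int_0^T|\E H(x^v_t)-\mu(H)|\,\d t\leq\delta T\,V(x_0)
\]
for all $x_0\in X$ and all admissible $v$ with $\|v\|_\infty\leq b_T$.
\end{lem}

\begin{proof}
The integrand is at most $CV(x_0)^{1/2}$ by \eqref{eq:mom}. So it suffices to find $t_0$ such that, for each $T\geq t_0$ and some $b_T>0$, the integrand is at most $\delta V(x_0)/2$ on $[t_0,T]$.

If there is no such $t_0$, this bound fails along sequences $t_n\to+\infty$, $x_{0,n}$ and $v_n$. By \eqref{eq:sens}, we may take $v_n$ so small that $\E\|x^{v_n}_{t_n}-x^0_{t_n}\|^2\leq V(x_{0,n})/n$. The sequence $x_{0,n}$ is bounded, because $\delta V(x_{0,n})/2\leq CV(x_{0,n})^{1/2}$. By Assumption \ref{as:mix}, the law of $x^0_{t_n}$ converges weakly to $\mu$, and then so does that of $x^{v_n}_{t_n}$. Since $H(x^{v_n}_{t_n})$ is bounded in $L^2$, its expectation tends to $\mu(H)$. This is a contradiction.
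\end{proof}

Define $T_1$ by $e^{-\alpha T_1}=1/4$ and, for $\lambda>0$, let
\[
\Phi_\lambda(x,z)\triangleq e^{\lambda|z-\M(x)|}V(x).
\]
For small $\lambda$, we have $e^{\lambda|z|}V(x)^{1/2}\leq C\Phi_\lambda(x,z)$.

\begin{theo}[Global stability in exponential moments]\label{th:stab}
Suppose that \eqref{eq:pos} holds. There are $r,\kappa_0>0$ with the following property. For each $\kappa\in(0,\kappa_0]$ and each sufficiently small $\lambda>0$, there are $C,\gamma>0$ such that the closed loop satisfies
\begin{equation}\label{eq:stab}
\E\,\Phi_\lambda(x_t,z_t)\leq Ce^{-\gamma t}\Phi_\lambda(x_0,z_0)+C,\qquad t\geq T_1,
\end{equation}
for all initial states and all $d,\yr$ with $\|d\|_\infty\leq r\kappa$ and $\|\yr-\bar y\|_\infty\leq r\kappa$.
\end{theo}

\begin{proof}
Write $V_t\triangleq V(x_t)$. We shall take $\kappa_0$ so small that $v=g(x)u+d$ is admissible and $r\kappa_0\leq1$.

\emph{Step 1: moments.} For $T\geq T_1$, let
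\[
N\triangleq1+\|x_0\|^2+\|x_T\|^2+\int_0^T\|x_t\|^2\d t+\sup_{t\leq T}|\tilde W_t|.
\]
Then $|\Xi_T|\leq CN$, and $|e^{-tS}z_t-\eta_0|\leq CN$ for $t\leq T$. By \eqref{eq:mom}, $\E V_T^8\leq c_0V_0^2$. By \eqref{eq:mom} and the inequalities of Jensen and H\"older, $\E e^{8\lambda_TN}\leq CV_0^2$ for some $\lambda_T>0$. Hence
\begin{equation}\label{eq:L4}
\big\|e^{\lambda_TN}V_T\big\|_{L^4}\leq CV_0^{1/2}.
\end{equation}
These constants are locally uniform in $T$ and do not depend on $\kappa$. Also, $\E V_T\leq c_0V_0^{1/4}\leq V_0/2+c_1$, where $c_1>0$ does not depend on $T$.

\emph{Step 2: drift of $|\eta|$.} Let $2c$ be the minimum of the limit in \eqref{eq:pos} over unit vectors, and set $\delta\triangleq c/(16c_1)$. Fix $T\geq T_1$ so large that Lemma \ref{lem:av} applies to $H=GK^*$ and that $\int_0^T\langle Re^{tS}\theta,e^{tS}\theta\rangle\d t\geq cT$ for all unit $\theta$.

Suppose $\eta_0\neq0$ and put $\theta\triangleq\eta_0/|\eta_0|$. Since $|\eta_T|=|\eta_0+\Xi_T|$,
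\[
\Delta\triangleq|\eta_T|-|\eta_0|\leq\langle\Xi_T,\theta\rangle+\frac{|\Xi_T|^2}{2|\eta_0|}.
\]
The elementary bound $|\sat(\eta_0+y)-\theta|\leq(1+2|y|)/|\eta_0|$ gives $|\sat(z_t)-e^{tS}\theta|\leq CN/|\eta_0|$ for $t\leq T$. Insert $\d\M(x)v=\kappa H(x)\sat(z)+\d\M(x)d$ into \eqref{eq:resp}. If $\|v\|_\infty\leq b_T$, Lemma \ref{lem:av} and Step 1 yield
\[
\E\Delta\leq\kappa T(-c+\delta V_0)+c_2r\kappa TV_0+CV_0/|\eta_0|,
\]
where $c_2$ depends only on $\M$ and Assumption \ref{as:diss}. Choose $r\triangleq\delta/(2c_2)$, and then $\kappa_0$ so that $\|v\|_\infty\leq b_T$. For each $\kappa\leq\kappa_0$ there is $R_0$ such that
\begin{equation}\label{eq:drift}
\E\Delta\leq\kappa T(-c+2\delta V_0)\quad\text{whenever }|\eta_0|\geq R_0.
\end{equation}

\emph{Step 3: a strict Lyapunov function.} Let $\beta\triangleq\lambda\kappa T$ and $\tilde\Phi\triangleq e^{\lambda|\eta|}(1+8\delta\beta V)$, which is comparable to $\Phi_\lambda$. Suppose $|\eta_0|\geq R_0$. Expanding the exponential and using $|\Delta|\leq CN$, \eqref{eq:L4} and \eqref{eq:drift}, we obtain for small $\lambda$
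\begin{align*}
e^{-\lambda|\eta_0|}\E\tilde\Phi_T&\leq1+\lambda\E\Delta+8\delta\beta\,\E V_T+C\lambda^2V_0\\
&\leq1-c\beta+8\delta c_1\beta+6\delta\beta V_0+C\lambda^2V_0\leq1-c\beta/2+7\delta\beta V_0.
\end{align*}
Thus $\E\tilde\Phi_T\leq q\tilde\Phi_0$ with $q\triangleq\max\{1-c\beta/2,7/8\}<1$. If $|\eta_0|<R_0$, \eqref{eq:L4} gives $\E\tilde\Phi_T\leq CV_0^{1/2}\leq q\tilde\Phi_0+C$.

The inequality $\E\tilde\Phi_T\leq q\tilde\Phi_0+C$ therefore holds for all data, and it is unaffected by time shifts of $d$ and $\yr$. Iterating it gives \eqref{eq:stab} at the times $nT$. For general $t\geq T_1$, apply \eqref{eq:L4} on a last interval whose length lies in $[T_1,T_1+T]$.
\end{proof}

\section{Solving the nonlinear Sylvester equation}\label{sec:syl}

The graph exists under a quantitative form of mixing, which plays the role of exponential stability in \cite{VBP23}.

\begin{as}[Exponential mixing]\label{as:gap}
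There is a probability measure $\mu$ on $X$ with the following property. For every sufficiently small $\eps>0$, there are $C,\gamma>0$ such that every $\phi\in\C^1(X,\R)$ with $\|\phi\|_{[\eps]}<\infty$ satisfies $P_t\phi\in\C^1$ and
\begin{equation}\label{eq:gap}
\|P_t\phi-\mu(\phi)\|_{[\eps]}\leq Ce^{-\gamma t}\|\phi\|_{[\eps]},\qquad t\geq0.
\end{equation}
\end{as}

\begin{theo}[Existence of $\M$]\label{th:syl}
Assumptions \ref{as:diss} and \ref{as:gap} imply Assumptions \ref{as:mix} and \ref{as:graph}. The unique map as in Assumption \ref{as:graph} with $\mu(\M)=0$ is
\begin{equation}\label{eq:M}
\M(x)=-\int_0^{+\infty}e^{-tS}\big(P_th(x)-\bar y\big)\,\d t.
\end{equation}
\end{theo}

\begin{proof}
Assumption \ref{as:mix} and the invariance of $\mu$ follow from \eqref{eq:gap}. Since $\|h\|_{[\eps]}<\infty$ for all $\eps>0$, dominated convergence shows that \eqref{eq:M} defines a $\C^1$ map with $\|\M\|_{[\eps]}<\infty$ and $\mu(\M)=0$. The semigroup property gives \eqref{eq:syl}. Conversely, letting $t\to+\infty$ in \eqref{eq:syl} gives \eqref{eq:M}.

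It remains to bound $\M$. By Jensen's inequality and \eqref{eq:mom}, $|P_th(x)-\bar y|\leq C(1+e^{-\alpha t}\|x\|^2)$. Using this for $t\leq\eps\|x\|^2/\gamma$ and \eqref{eq:gap} for larger $t$, we get $|\M(x)|\leq C(1+\|x\|^2)$.
\end{proof}

Let $\Gamma\triangleq\mu(GG^*)$, let $Y_0$ be the largest $S$-invariant subspace of $\ker\Gamma$, and let $\Pi$ be the orthogonal projection onto $Y_0$. Then $\Pi$ commutes with $S$, and $\Pi G=0$ on the support of $\mu$. The pair $(S,\Gamma)$ is controllable exactly when $Y_0=\{0\}$. We write $\cas\triangleq\cos+\sin$.

\begin{theo}[Non-resonance condition]\label{th:nonres}
Under Assumptions \ref{as:diss}--\ref{as:graph}, the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item The pair $(S,\Gamma)$ is controllable.
\item Some gain $K\in\C^1_b$ satisfies \eqref{eq:pos}.
\item There is $r>0$ such that, for all small $\kappa>0$ and all continuous $\yr$ with $\|\yr-\bar y\|_\infty\leq r\kappa$, some progressively measurable input with $|u|\leq\kappa$ achieves $\E|z_t|=o(t)$, for $d=0$ and zero initial data.
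\end{enumerate}
In that case, there are $\chi_1,\dots,\chi_p$ in any prescribed dense subspace of $X$ such that \eqref{eq:pos} holds for
\begin{equation}\label{eq:K}
K(x)=\sum_{l=1}^p\cas\langle x,\chi_l\rangle\,\hat G(\chi_l),\qquad\hat G(\chi)\triangleq\int G(x)\cas\langle x,\chi\rangle\,\mu(\d x).
\end{equation}
\end{theo}

\begin{proof}
(i)$\Rightarrow$(ii). Suppose $\hat G(\chi)^*\theta=0$ for all $\chi$ in a dense subspace. Using both $\chi$ and $-\chi$, we see that the vector measure $G^*\theta\,\d\mu$ has zero Fourier transform. Hence $\theta\in\ker\Gamma$. The converse is clear, so $\bigcap_\chi\ker\hat G(\chi)^*=\ker\Gamma$. As $\dim Y=p$, some $p$ of these kernels already have this intersection. The gain \eqref{eq:K} gives
\[
R=\sum_{l=1}^p\hat G(\chi_l)\hat G(\chi_l)^*,
\]
which is positive semidefinite with kernel $\ker\Gamma$. A nonnegative trigonometric polynomial with zero mean vanishes identically. So the limit in \eqref{eq:pos} is zero only for $\theta\in Y_0$.

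(ii)$\Rightarrow$(iii). Normalize $\|K\|_\infty=1$ and apply Theorem \ref{th:stab}.

(iii)$\Rightarrow$(i). Suppose that $Y_0$ contains a unit vector $\theta$, and take $\yr(t)=\bar y-r\kappa e^{tS}\theta$. For every input with $|u|\leq\kappa$, \eqref{eq:resp} gives
\begin{equation}\label{eq:obstr}
\E\langle\Xi_t,\theta\rangle\geq r\kappa t-\kappa\,\E\int_0^t\|\Pi G(x_s)\|\,\d s.
\end{equation}
Apply Lemma \ref{lem:av} on consecutive intervals to $H=\|\Pi G\|$, for which $\mu(H)=0$, with $\delta=r/(2c_0)$. By \eqref{eq:mom}, $\limsup_t\E V(x_t)\leq c_0$. So for small $\kappa$ the right-hand side of \eqref{eq:obstr} is at least $r\kappa t/2-o(t)$. Since $\E|\M(x_t)|$ is bounded, this contradicts (iii).
\end{proof}

\begin{rem}
If $Q=0$ and $\mu=\delta_0$, invertibility of $\Gamma$ is the condition $\range\d\M(0)g(0)=Y$ of \cite{VBP23}. In that case $\Gamma$ has rank at most $\dim U$. The same is true for a linear plant with linear outputs, whatever the noise, because $G$ is then constant. With linear outputs, a larger rank therefore requires both fluctuations and nonlinear dynamics.
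\end{rem}

\section{Set-point output regulation}\label{sec:reg}

We now take $S=0$, so that $z$ integrates the tracking error and the non-resonance condition says that $\Gamma$ is invertible. Assumptions \ref{as:diss}--\ref{as:graph} remain in force.

\begin{coro}[Regulation of time averages]\label{co:av}
Under the conditions of Theorem \ref{th:stab}, every closed-loop solution satisfies, almost surely,
\[
\int_0^t\big(h(x_s)-\yr(s)\big)\,\d s=-\sigma\tilde W_t+O(\log t).
\]
In particular the time average of the error tends to zero, at the rate $(\log t)/t$ if $\sigma=0$.
\end{coro}

\begin{proof}
The integral equals $z_t-z_0-\sigma\tilde W_t$. By \eqref{eq:stab} and \eqref{eq:mom}, the variables $\sup_{n\leq t\leq n+1}|z_t|$ have a uniformly bounded exponential moment. The Borel--Cantelli lemma gives $z_t=O(\log t)$.
\end{proof}

To remove the time average, we prove that the closed loop is itself mixing. Let $\yr$ be constant. For $b\in\C^1_b(X\times Y,X)$ of norm at most $1$, let $\Pc_t$ be the Markov semigroup of \eqref{eq:cascade} with $b(x,z)$ in place of $g(x)u+d$. The next hypothesis will be verified for the Navier--Stokes equations.

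\begin{as}\label{as:hypo}
The following hold for every constant $\yr$, with $C$ and $\delta$ independent of $\yr$.
\begin{enumerate}[label=(\roman*)]
\item For all $T,\eps>0$ there are $C,\delta>0$ such that, if $\|b\|_{\C^1_b}\leq\delta$ and $\phi\in\C^1_b$, then $\Pc_T\phi\in\C^1$ and, at every $(x,z)$,
\begin{equation}\label{eq:grad}
\|\d\Pc_T\phi\|\leq C(\Pc_T\phi^2)^{1/2}+\eps e^{\eps\|x\|^2}(\Pc_T\|\d\phi\|^2)^{1/2}.
\end{equation}
\item For every open ball $O$ centered at the origin there is $\delta>0$ such that, if $\sup_x\|b(x,0)\|\leq\delta$ and $\mathcal B$ is bounded, then $\inf_{\mathcal B}\Pc_t\mathbf 1_O>0$ for all large $t$.
\end{enumerate}
\end{as}

\begin{theo}[Exponential set-point regulation]\label{th:reg}
Suppose that Assumption \ref{as:hypo} and \eqref{eq:pos} hold, and let $r$ be as in Theorem \ref{th:stab}. For every small $\kappa>0$ there is $r'>0$ with the following property. If $\yr$ is constant with $|\yr-\bar y|\leq r\kappa$, and $d=d(x)$ satisfies $\|d\|_{\C^1_b}\leq r'$, then the closed loop has a unique invariant probability measure $\mu^\star$. For some $C,\gamma,\lambda>0$, all initial states and all $t\geq0$,
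\[
|\E h(x_t)-\yr|+\sup_{\|\phi\|_{\C^1_b}\leq1}|\E\phi(x_t,z_t)-\mu^\star(\phi)|\leq Ce^{-\gamma t}\Phi_\lambda(x_0,z_0).
\]
\end{theo}

\begin{proof}
We follow the Harris-type argument of \cite[Theorem 3.2]{HaiMaj10}. Write $\Pc\triangleq\Pc_{T_1}$ and $\Phi\triangleq\Phi_\lambda$. By \eqref{eq:L4},
\[
(\Pc\Phi^4)^{1/4}\leq C_*\Phi V^{-1/2}
\]
for small $\lambda$, with $C_*$ independent of $\kappa$ and $\lambda$. Choose $\eps$ such that $\eps C_*\leq1/2$ and $e^{\eps\|x\|^2}\leq V(x)^{1/2}$. For small $\kappa$ and $r'\leq r\kappa$, both \eqref{eq:grad} with $T=T_1$ and Theorem \ref{th:stab} apply. Fix such a $\kappa$, and then $\lambda$. A smooth cutoff and the fourth moment bound extend \eqref{eq:grad} to all $\phi\in\C^1$ with $|\phi|+\|\d\phi\|\leq C\Phi$. This gives
\begin{equation}\label{eq:LY}
\sup\frac{\|\d\Pc\phi\|}{\Phi}\leq\frac12\sup\frac{\|\d\phi\|}{\Phi}+C\sup\frac{|\phi|}{\Phi}.
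\end{equation}

For $L>0$ and $\beta\in(0,1]$, let
\[
\mathcal S\triangleq\{\phi\in\C^1:\ |\phi|\leq1+\beta\Phi,\ \|\d\phi\|\leq L\Phi\}.
\]
By \eqref{eq:stab}, $|\Pc^j\phi|\leq C\Phi$ for all $j$ and all $\phi\in\mathcal S$. Iterating \eqref{eq:LY} gives $\|\d\Pc^n\phi\|\leq(2^{-n}L+C_1)\Phi$, where $C_1$ does not depend on $n,L,\beta,d,\yr$. Take $L\triangleq4C_1$, so that $\|\d\Pc^n\phi\|\leq L\Phi/2$ for $n\geq2$.

Let $O$ be a ball at the origin on which the bound $\|\d\phi\|\leq L\Phi$ forces $\phi$ to oscillate by at most $1$. Since $b(x,0)=d(x)$, we can decrease $r'$ so that Assumption \ref{as:hypo}(ii) applies to $O$. By \eqref{eq:stab}, there is $C_2$ such that $\Pc^n\Phi\leq\Phi/2+C_2$ for all large $n$. Fix such an $n\geq2$ for which, in addition, $\Pc^n\mathbf 1_O\geq\rho>0$ on the bounded set $\{\Phi\leq8C_2+8\}$.

Take $\phi\in\mathcal S$ and two states $\mathbf x,\mathbf x'$. Put $s\triangleq\Phi(\mathbf x)+\Phi(\mathbf x')$ and $D\triangleq|\Pc^n\phi(\mathbf x)-\Pc^n\phi(\mathbf x')|$. If $s\geq8C_2+8$, then
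\[
D\leq2+\beta(s/2+2C_2)\leq2-2\beta+3\beta s/4.
\]
Otherwise, each of the two transition laws has a part of mass $\rho$ carried by $O$. Comparing these parts separately, and fixing $\beta$ small, we get
\[
D\leq\rho+2(1-\rho)+\beta(6C_2+4)\leq2-\rho/2.
\]
In both cases $D\leq q(2+\beta s)$ for some fixed $q\in[3/4,1)$. The closed intervals with centers $\Pc^n\phi(\mathbf x)$ and radii $q(1+\beta\Phi(\mathbf x))$ thus meet pairwise, so they have a common point. We have shown that $\Pc^n\mathcal S\subset q\mathcal S+\R$.

By iteration, $\Pc^{jn}\phi-a_j\in q^j\mathcal S$ for some constants $a_j$. Applying $\Pc^n$ and evaluating at the origin gives $|a_{j+1}-a_j|\leq Cq^j$. Together with \eqref{eq:stab}, this yields $|\Pc_t\phi-a_\infty|\leq Ce^{-\gamma t}\Phi$ for $t\geq T_1$, uniformly over $\mathcal S$.

A multiple of $\mathcal S$ contains the unit ball of $\C^1_b$ and the components of $h$. Hence the laws converge exponentially to a probability measure $\mu^\star$ that does not depend on the initial state. It is invariant by the Feller property, and therefore it is the only invariant one. Likewise, $\E h(x_t)$ converges exponentially. Its limit is $\yr$, because $\int_0^t(\E h(x_s)-\yr)\,\d s=\E z_t-z_0$ is bounded. For $t\leq T_1$, the estimate follows from \eqref{eq:mom}.
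\end{proof}

\section{Applications to fluid flows}\label{sec:flow}

Let $X$ be the space of mean-zero functions in $L^2(\T^2)$, where $\T^2=(\R/2\pi\mathbb Z)^2$ has coordinates $\xi$. A vorticity $x\in X$ has velocity $\mathbf u[x]\triangleq\nabla^\perp\Delta^{-1}x$, with $\nabla^\perp=(-\partial_2,\partial_1)$. Set
\[
B(x,w)\triangleq-\mathbf u[x]\cdot\nabla w,\qquad L_xw\triangleq B(x,w)+B(w,x).
\]
We consider the Navier--Stokes equations with viscosity $\nu>0$ and a scalar input $u$:
\begin{equation}\label{eq:NS}
\begin{gathered}
\d x=[\nu\Delta x+B(x,x)+f_0+gu+d]\,\d t+Q\,\d W,\\
QW=\sum_{k\in\mathcal Z}q_k\big(W^{k,1}\cos(k\cdot\xi)+W^{k,2}\sin(k\cdot\xi)\big).
\end{gathered}
\end{equation}
As in \cite{HM08}, $q_k>0$, $f_0\in\range Q$, and $\mathcal Z\subset\mathbb Z^2\setminus\{0\}$ is finite and \emph{saturating}: it generates the group $\mathbb Z^2$ and contains two vectors of different lengths. An example is $\{(1,0),(1,1)\}$. No restriction is placed on the sizes of $\nu$, $f_0$ and $q_k$.

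The output has the form
\begin{equation}\label{eq:h}
h(x)=\mathsf h\big(\langle x,\omega_1\rangle,\dots,\langle x,\omega_\ell\rangle\big),
\end{equation}
where the $\omega_j$ are smooth and $\mathsf h\in\C^2(\R^\ell,\R^p)$ has bounded second derivatives. This covers Fourier coefficients, modal energies, products of two modes and smoothed indicator functions.

\begin{theo}[Regulation with one input]\label{th:NS}
Let $g\in X$ be smooth and nonzero, and let $h$ be as in \eqref{eq:h}, with $1,h_1,\dots,h_p$ linearly independent. Then \eqref{eq:NS} satisfies Assumptions \ref{as:diss}--\ref{as:gap}, and $(S,\Gamma)$ is controllable for every skew-adjoint $S$. Assumption \ref{as:hypo} holds if $\sigma>0$.

In particular, there are trigonometric polynomials $\chi_l$, vectors $G_l\in\R^p$ and, for each $\sigma\geq0$, a number $r>0$ such that the controller
\[
\d z=(h(x)-\yr)\,\d t+\sigma\,\d\tilde W,\qquad u=\kappa\sum_{l=1}^p\cas\langle x,\chi_l\rangle\,\frac{\langle G_l,z\rangle}{\sqrt{1+|z|^2}}
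\]
has the following properties, for all small $\kappa>0$, all constant $\yr$ with $|\yr-\bar y|\leq r\kappa$ and all initial states.
\begin{enumerate}[label=(\roman*)]
\item If $\|d\|_\infty\leq r\kappa$, then \eqref{eq:stab} holds and $\frac1t\int_0^th(x_s)\,\d s\to\yr$ almost surely.
\item If $\sigma>0$ and $d=d(x)$ is small enough in $\C^1_b$, then the closed loop is exponentially mixing in the sense of Theorem \ref{th:reg}, and $\E h(x_t)\to\yr$ exponentially.
\end{enumerate}
\end{theo}

The second paragraph follows from the first and the previous sections. To prove the first, we use three published facts about \eqref{eq:NS} with $u=0$ and $d=0$.
\begin{enumerate}[label=(F\arabic*)]
\item There is a unique invariant probability measure $\mu$. For every small $\eps>0$, \eqref{eq:gap} holds for all Fr\'echet differentiable $\phi$ \cite[Theorem 1.4]{HM08}.
\item The deterministic equation is approximately controllable in $X$ by forces with values in $\range Q$. Consequently the support of $\mu$ is $X$ \cite{AgrSar06,GHM18}.
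\item For every $x_0\in X$ and $T>0$, almost surely, the endpoints $w(T)$ of $\dot w=\nu\Delta w+L_{x_t}w+Q\dot\gamma$, $w(0)=0$, with $\dot\gamma\in L^2(0,T;\R^m)$, are dense in $X$. This is the nondegeneracy of the Malliavin matrix \cite{MatPar06}. The force $f_0$ is absorbed by a Cameron--Martin shift.
\end{enumerate}

\paragraph*{Dissipativity and mixing}
Sobolev embeddings give $\|B(x,w)\|_{H^{-3/2}}\leq C\|x\|\|w\|$. So $f(x)=B(x,x)+f_0$ is Lipschitz from bounded sets of $X$ to $X_{-1}=H^{-2}$. Pathwise well-posedness is classical. The enstrophy estimate for $x-QW$ bounds $x$ in $L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$ in terms of $T$, $\|x_0\|$ and $\sup_{[0,T]}|W|$, uniformly in $v$.

For admissible $v$, It\^o's formula gives
\[
\d\|x\|^2\leq\big(C-\tfrac32\nu\|\nabla x\|^2\big)\d t+2\langle x,Q\,\d W\rangle.
\]
Let $\eps\leq\eps_0\triangleq\nu/(4\|Q\|^2)$. Multiply this inequality at time $s$ by $\eps e^{-\nu(t-s)}$, or by $\eps$, and use the exponential supermartingale. The first choice gives \eqref{eq:mom} with $\alpha=\nu$. The second gives $\E\exp(\eps\nu\int_0^T\|\nabla x\|^2)\leq C_Te^{\eps\|x_0\|^2}$. By Young's inequality, for all $C',\eps>0$,
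\begin{equation}\label{eq:jac}
\E\exp\Big(C'\int_0^T\|\nabla x_t\|^{4/3}\d t\Big)\leq C(C',T,\eps)\,e^{\eps\|x_0\|^2}.
\end{equation}
Next, $\langle B(x,w),w\rangle=0$ and $\|\mathbf u[w]\|_{L^\infty}\leq C\|w\|_{H^{1/2}}$, so that
\begin{equation}\label{eq:energy}
|\langle L_xw,w\rangle|\leq\nu\|\nabla w\|^2+C\|\nabla x\|^{4/3}\|w\|^2.
\end{equation}
Hence $\|x^v_t-x^{v'}_t\|\leq\exp(C\int_0^t\|\nabla x^{v'}\|^{4/3})\int_0^t\|v-v'\|$, which proves \eqref{eq:pathlip} and \eqref{eq:sens}. The same bounds justify differentiation under the expectation and show that $P_t\phi\in\C^1$ when $\phi\in\C^1$ and $\|\phi\|_{[\eps]}<\infty$ for a small $\eps$. With (F1) and Theorem \ref{th:syl}, Assumptions \ref{as:diss}--\ref{as:gap} follow. Assumption \ref{as:hypo} is checked in Appendix \ref{sec:app}.

\paragraph*{Non-resonance}
We probe $\M$ with rapidly oscillating perturbations. Viscosity destroys them almost at once, and their main lasting effect is the impulse of their Reynolds stress. For a function or distribution $\chi$ and $k\in\mathbb C^2$, let
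\[
E_\chi[k]\triangleq\sum_{i,j}k_ik_j\partial_i(\nabla^\perp\chi)_j=k_1k_2(\partial_1^2-\partial_2^2)\chi+(k_2^2-k_1^2)\partial_1\partial_2\chi.
\]
Integration by parts gives
\begin{equation}\label{eq:stress}
\langle B(w,w),\chi\rangle=\int_{\T^2}E_\chi[\nabla\Delta^{-1}w]\,\d\xi.
\end{equation}
Also, $E_\chi[(1,\mathrm i)]=\mathrm i\D\chi$, where $\D\triangleq(\partial_1+\mathrm i\partial_2)^2$. The operator $\D$ is injective on mean-zero distributions.

Let $a$ be a smooth real function, and let $\vartheta$ be smooth and real near the support of $a$, with no critical point there. A \emph{wave packet} with data $(a,\vartheta)$ is a sequence of smooth $w_n\in X$ such that
\[
\|w_n-a\cos n\vartheta\|_{H^j}=O(n^{j-1}),\qquad\forall j\in\mathbb Z.
\]
By nonstationary phase, $\|w_n\|_{H^j}=O(n^j)$, and subtracting the mean from $a\cos n\vartheta$ produces a wave packet. The next lemma is proved in Appendix \ref{sec:app}.

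\begin{lem}\label{lem:packet}
For every smooth $x\in X$ and every wave packet with data $(a,\vartheta)$,
\[
n^4\big(\M(x+w_n)-\M(x)\big)\to\d\M(x)\mathcal J,
\]
where the smooth function $\mathcal J\in X$ is defined by
\[
\langle\mathcal J,\chi\rangle\triangleq\frac1{4\nu}\int_{\T^2}a^2\,\frac{E_\chi[\nabla\vartheta]}{|\nabla\vartheta|^6}\,\d\xi.
\]
\end{lem}

Let $\tau$ be the minimum of $1$ and the first time at which $|W|=1$. It has negative moments of all orders. On $[0,\tau]$, uncontrolled solutions with bounded initial data obey a deterministic bound in $X$, and those with a given smooth initial datum obey one in every $H^j$. By \eqref{eq:syl} and the Markov property, $e^{-tS}\M(x_t)-\int_0^te^{-sS}(h(x_s)-\bar y)\,\d s$ is a continuous martingale along uncontrolled solutions. Hence, for every stopping time $\tau'\leq\tau$,
\begin{equation}\label{eq:stop}
\M(x_0)=\E\Big[e^{-\tau'S}\M(x_{\tau'})-\int_0^{\tau'}e^{-sS}(h(x_s)-\bar y)\,\d s\Big].
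\end{equation}

Call a smooth $e\in X$ \emph{resonant} if $\Pi\,\d\M(x)e=0$ for all $x\in X$. By (F2), the actuator profile $g$ is resonant. For $\theta\in Y_0$, let $\zeta_x\triangleq\d\M(x)^*\theta\in X$.

\begin{lem}\label{lem:rigid}
If $e$ is resonant and $x$ is smooth, then the distribution $\D\zeta_x$ vanishes on the open set where $\D\Delta^{-1}e\neq0$.
\end{lem}

\begin{proof}
Let $F(x)\triangleq\nu\Delta x+f(x)$, and let $x_t$ and $x'_t$ be the uncontrolled solutions from $x$ and $x+\eps e$. The map $\Pi\M$ is invariant under translations along $e$. Subtracting the two identities \eqref{eq:stop} with $\tau'=\min\{t,\tau\}$ therefore gives
\[
0=\Pi\,\E\Big[e^{-\tau'S}\big(\M(x'_{\tau'}-\eps e)-\M(x_{\tau'})\big)-\int_0^{\tau'}e^{-sS}\big(h(x'_s)-h(x_s)\big)\d s\Big].
\]
Here $x'_{\tau'}-\eps e-x_{\tau'}=\int_0^{\tau'}(F(x'_s)-F(x_s))\,\d s$, with a deterministically bounded integrand. Divide by $t$ and let $t\to0$ to get
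\[
\Pi\,\d\M(x)[F(x+\eps e)-F(x)]=\Pi[h(x+\eps e)-h(x)].
\]
Differentiating at $\eps=0$ gives, for every smooth $x$,
\begin{equation}\label{eq:bracket}
\Pi\,\d\M(x)[\nu\Delta e+L_ex]=\Pi\,\d h(x)e.
\end{equation}

Let $\varphi_s$ be the area-preserving flow of $\mathbf u[e]$ on $\T^2$. The operator $L_e$ is the sum of the transport operator $-\mathbf u[e]\cdot\nabla$ and an operator that gains one derivative. It thus generates a group $\exp(sL_e)$ on the mean-zero part of every $H^j$. By Duhamel's formula, this group maps a wave packet with data $(a,\vartheta)$ to one with data $(a\circ\varphi_{-s},\vartheta\circ\varphi_{-s})$, with bounds that are locally uniform in $s$.

Let $\Psi_s$ be the affine flow of $\dot x=\nu\Delta e+L_ex$, so that $\Psi_s(x+w_n)=\Psi_sx+\exp(sL_e)w_n$. Integrate \eqref{eq:bracket} along the orbits of $x$ and $x+w_n$, and subtract. By \eqref{eq:h}, $\d h$ is Lipschitz for the $H^{-5}$ norm. Therefore
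\[
\Pi\big[\M(\Psi_sx+\exp(sL_e)w_n)-\M(\Psi_sx)\big]=\Pi\big[\M(x+w_n)-\M(x)\big]+O(n^{-5}).
\]
Take $a$ supported in a small disc and $\vartheta=k\cdot\xi$ with $k\in\R^2\setminus\{0\}$. Multiply by $n^4$, take the scalar product with $\theta$, apply Lemma \ref{lem:packet} to both sides, and change variables by $\varphi_s$ on the left. Let $\Theta\triangleq(\d\varphi_s)^{-\top}$, and let $E'$ be the quadratic form $E_{\zeta_{\Psi_sx}}$ with its coefficients composed with $\varphi_s$. The squares $a^2$ span the test functions on the disc, so $E'[\Theta k]/|\Theta k|^6=E_{\zeta_x}[k]/|k|^6$ as distributions. Equivalently,
\[
(k\cdot k)^3\,E'[\Theta k]=(\Theta k\cdot\Theta k)^3\,E_{\zeta_x}[k].
\]
Both sides are polynomials in $k$. The identity thus extends to $k=(1,\mathrm i)$, with the bilinear dot product, and there its left-hand side vanishes. For this $k$, we have $E_{\zeta_x}[k]=\mathrm i\D\zeta_x$ and
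\[
\Theta k\cdot\Theta k=-2sE_{\Delta^{-1}e}[k]+O(s^2)=-2\mathrm is\,\D\Delta^{-1}e+O(s^2).
\]
Near any point where $\D\Delta^{-1}e\neq0$, this smooth factor does not vanish for small $s\neq0$. So $\D\zeta_x=0$ there.
\end{proof}

We can now show that $Y_0=\{0\}$. Since $g\neq0$, there is an open disc $\Omega$ on which $\D\Delta^{-1}g\neq0$. By Lemma \ref{lem:rigid}, $\D\zeta_x=0$ on $\Omega$ for all smooth $x$ and all $\theta\in Y_0$. Taking imaginary parts, $\partial_1\partial_2\zeta_x=0$ on $\Omega$. Smooth states are dense, so $e=\partial_1\partial_2\chi$ is resonant for every $\chi\in\C^\infty_c(\Omega)$.

Let $\mathsf G$ be the Green function of $\Delta$ on $\T^2$. For such an $e$ and any $\xi\notin\Omega$,
\[
\D\Delta^{-1}e(\xi)=\int_\Omega(\D\partial_1\partial_2\mathsf G)(\xi-\xi')\chi(\xi')\,\d\xi'.
\]
The kernel is real-analytic on the connected set $\T^2\setminus\{0\}$. Near $0$ it is a nonzero multiple of $(\xi_1-\mathrm i\xi_2)^{-4}$ plus a smooth function. It therefore vanishes on no open set, and $\chi$ can be chosen so that the integral is nonzero. A second application of Lemma \ref{lem:rigid} shows that $\D\zeta_x$ vanishes near $\xi$.

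Thus $\D\zeta_x=0$ on $\T^2$ and $\zeta_x=0$. It follows that $\Pi\M$ is constant. Differentiating \eqref{eq:syl} at $t=0$ shows that $\Pi h$ is constant as well. Since $1,h_1,\dots,h_p$ are linearly independent, $\Pi=0$. Together with the appendix, this proves Theorem \ref{th:NS}.

\begin{rem}
Some restriction on the reference is unavoidable, even with linear outputs and large inputs. Take $g=\cos\xi_1$. Neither the input nor the nonlinearity contributes to the balance of $\|x\|^2-\|\mathbf u[x]\|^2$. For $d=0$, the long-time means of all modes with $|k|>1$ therefore obey a bound that does not depend on the input.
\end{rem}

\section{Concluding remarks}

For dissipative plants with additive noise, exponential mixing is enough to solve the nonlinear Sylvester equation and to carry out a forwarding design. Fluctuations let a single input act on many mean outputs. For the Navier--Stokes model \eqref{eq:NS}, the resulting non-resonance condition holds for every nonzero smooth actuator and all outputs \eqref{eq:h} that are linearly independent modulo constants.

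The results have several limits. We do not estimate how the admissible gains, the range of references, the rates or the degrees of the sensors $\chi_l$ depend on the viscosity. The vectors $G_l$ must be known accurately enough for \eqref{eq:pos} to hold. For $\sigma=0$ we obtain moment bounds and regulation of time averages, but not convergence of the law. Finally, unbounded output operators and infinite-dimensional output spaces, which \cite{VBP23} allows for stable deterministic plants, are not covered.

\appendix

\section{Additional material for the proof of Theorem \ref{th:NS}}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem:packet}]
Let $x_t$ and $x_t+w(t)$ be the uncontrolled solutions from $x$ and $x+w_n$. We work on $[0,\tau]$, where all constants below are deterministic. We have $\|w\|\leq C$ and
\[
\dot w=\nu\Delta w+L_{x_t}w+B(w,w).
\]
Let $J_{s,t}$ be the evolution operator of $\nu\Delta+L_{x_t}$. Since $L_{x_t}$ is bounded from $H^j$ to $H^{j-1}$ for all real $j$, parabolic regularity gives $\|J_{s,t}\|_{H^j\to H^{j'}}\leq C(t-s)^{-(j'-j)/2}$ for $j\leq j'$.

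\emph{Step 1: approximation of the stream function.} Let $\psi\triangleq\Delta^{-1}w$. By \eqref{eq:stress}, its polarization and Ladyzhenskaya's inequality,
\begin{equation}\label{eq:psi}
\|(\partial_t-\nu\Delta)\psi\|\leq C\|\nabla\psi\|+C\|\nabla\psi\|_{L^4}^2\leq C\|\nabla\psi\|.
\end{equation}
Define
\[
\tilde\psi\triangleq-\frac{a}{n^2|\nabla\vartheta|^2}\,e^{-\nu n^2|\nabla\vartheta|^2t}\cos n\vartheta .
\]
Direct differentiation shows that $\nabla\tilde\psi$ and $(\partial_t-\nu\Delta)\tilde\psi$ are uniformly $O(n^{-1}e^{-cn^2t})$ for some $c>0$. By nonstationary phase, $\varrho\triangleq\psi-\tilde\psi$ satisfies $\|\varrho(0)\|=O(n^{-3})$. By \eqref{eq:psi},
\[
\frac{\d}{\d t}\|\varrho\|^2+\nu\|\nabla\varrho\|^2\leq C\|\varrho\|^2+Cn^{-1}e^{-cn^2t}\|\varrho\|.
\]
Gr\"onwall's lemma gives $\|\varrho\|\leq Cn^{-3}$, and then
\begin{equation}\label{eq:approx}
\int_0^\tau\|\nabla\varrho\|^2\d t\leq Cn^{-6},\qquad\int_0^\tau\|\nabla\psi\|^2\d t\leq Cn^{-4}.
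\end{equation}

\emph{Step 2: the weak limit.} We have $w(t)=J_{0,t}w_n+\int_0^tJ_{s,t}B(w,w)\,\d s$. Moreover, $\|w_n\|_{H^{-5}}=O(n^{-5})$, and $\|B(w,w)\|_{H^{-5}}\leq C\|\nabla\psi\|^2$ by \eqref{eq:stress}. Hence
\begin{equation}\label{eq:weakb}
\|w(t)\|_{H^{-5}}\leq Cn^{-4}.
\end{equation}
Fix $t\in(0,\tau]$ and a smooth $\chi\in X$. The map $s\mapsto\chi_s\triangleq J_{s,t}^*\chi$ is continuous with values in $\C^2(\T^2)$. By \eqref{eq:stress} and \eqref{eq:approx},
\[
n^4\langle w(t),\chi\rangle=\int_0^t\!\!\int_{\T^2}n^2e^{-2\nu n^2|\nabla\vartheta|^2s}\,a^2\,\frac{E_{\chi_s}[\nabla\vartheta]}{|\nabla\vartheta|^4}\sin^2(n\vartheta)\,\d\xi\,\d s+O(n^{-1}).
\]
The time integral concentrates at $s=0$, and $\sin^2(n\vartheta)$ converges weakly to $1/2$ on the support of $a$. So the limit is $\langle\mathcal J,\chi_0\rangle=\langle J_{0,t}\mathcal J,\chi\rangle$.

\emph{Step 3: a bound in $X$.} For $j=0,1,2$,
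\[
\frac{\d}{\d t}\|\nabla^j\psi\|^2+\nu\|\nabla^{j+1}\psi\|^2\leq C\|\nabla^j\psi\|^2.
\]
For $j=0,1$ this follows from \eqref{eq:psi}. For $j=2$ it follows from $\langle B(w,w),w\rangle=0$ and $|\langle L_{x_t}w,w\rangle|\leq C\|w\|^2$. Gr\"onwall's lemma applied to $\|\psi\|^2+\nu t\|\nabla\psi\|^2+\frac12\nu^2t^2\|w\|^2$ gives $\|w(t)\|\leq Cn^{-2}/t$. By \eqref{eq:weakb} and Duhamel's formula on $[t/2,t]$,
\[
\|w(t)\|\leq Ct^{-5/2}\|w(t/2)\|_{H^{-5}}+C\int_{t/2}^t(t-s)^{-3/4}\|w(s)\|^2\d s\leq Cn^{-4}t^{-5/2}.
\]
Thus $n^4w(\tau)$ converges weakly in $X$ to $J_{0,\tau}\mathcal J$, and its norm is bounded by the integrable variable $C\tau^{-5/2}$.

\emph{Step 4: conclusion.} Subtract the identities \eqref{eq:stop} for $x+w_n$ and $x$, with $\tau'=\tau$, and multiply by $n^4$. On bounded subsets of $X$, $\M$ is Lipschitz for the norm of $X$ and $h$ is Lipschitz for the norm of $H^{-5}$. By dominated convergence,
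\[
n^4\big(\M(x+w_n)-\M(x)\big)\to\E\Big[e^{-\tau S}\d\M(x_\tau)J_{0,\tau}\mathcal J-\int_0^\tau e^{-sS}\d h(x_s)J_{0,s}\mathcal J\,\d s\Big].
\]
Differentiating \eqref{eq:stop} in the direction $\mathcal J$ shows that the right-hand side equals $\d\M(x)\mathcal J$.
\end{proof}

\begin{proof}[Verification of Assumption \ref{as:hypo} for $\sigma>0$]
(i) Let $\mathcal H$ be the Cameron--Martin space of $(W,\tilde W)$ on $[0,T]$. The state $\mathbf x_T=(x_T,z_T)$ is a $\C^1$ function of the initial state and of shifts of the noise by $\mathcal H$. Denote the two differentials by $J$ and $\mathcal A$. By \eqref{eq:energy} and the linear growth of $\d h$,
\[
\|J\|+\|\mathcal A\|\leq C\exp\Big(C\int_0^T\|\nabla x_t\|^{4/3}\d t\Big).
\]
By \eqref{eq:jac}, the $L^4$ norms of $J$ and $\mathcal A$ are at most $C_\eps e^{\eps\|x_0\|^2/2}$, uniformly in $b$, $z_0$ and $\yr$. In particular, $\Pc_T\phi\in\C^1$ with $\d\Pc_T\phi=\E[\d\phi(\mathbf x_T)J]$. This proves \eqref{eq:grad} when $\|x_0\|$ exceeds a radius that depends only on $T$ and $\eps$.

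Suppose that (i) fails. Then \eqref{eq:grad} with $C=n$ is violated for some $\phi_n$, some references, some $b_n\to0$ in $\C^1_b$ and some initial states $(x_{0,n},z_{0,n})$, where $x_{0,n}$ is bounded. We may assume that $x_{0,n}$ converges weakly to some $x_0$. Let $J_n,\mathcal A_n$ be the corresponding differentials. From now on, $x_t$, $J$ and $\mathcal A$ refer to $b=0$ and the initial vorticity $x_0$. They depend neither on $z_0$ nor on $\yr$.

Fix a noise path. The solutions $x_{t,n}$ are uniformly bounded in $X$. The heat semigroup is compact and satisfies $\|e^{t\nu\Delta}B(x,w)\|\leq Ct^{-3/4}\|x\|\|w\|$. The mild formulation and the singular Gr\"onwall lemma thus give $x_{t,n}\to x_t$ for $t>0$, hence in $L^5(0,T;X)$. Since $t^{-3/4}\in L^{5/4}(0,T)$, the same argument for the linearized equations gives $J_n\to J$ and $\mathcal A_n\to\mathcal A$ in operator norm. By the $L^4$ bounds, these limits also hold in mean square.

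The operator $J$ is compact, by parabolic smoothing and because $\dim Y<\infty$. The range of $\mathcal A$ contains $\{0\}\times Y$ since $\sigma>0$, so it is almost surely dense by (F3). Following \cite{HM06}, set $\mathcal R_\beta\triangleq\mathcal A^*(\beta+\mathcal A\mathcal A^*)^{-1}J$. Then
\[
J-\mathcal A\mathcal R_\beta=\beta(\beta+\mathcal A\mathcal A^*)^{-1}J
\]
has norm at most $\|J\|$ and tends to zero in norm almost surely as $\beta\to0$. Each $\mathcal R_\beta$ is an $L^4$ random variable in the separable space of compact operators from $X\times Y$ to $\mathcal H$. It can therefore be approximated in $L^4$ by finite sums
\[
\mathcal R\mathbf w=\sum_iF_i\,\langle\mathbf w,\mathbf w_i\rangle\,\gamma_i,
\]
where $\mathbf w_i\in X\times Y$, $\gamma_i\in\mathcal H$, and each $F_i$ is a $\C^1_b$ function of finitely many values of the noise. Fix such a sum with $\E\|J-\mathcal A\mathcal R\|^2<\eps^2$. Since $\mathcal R$ is bounded, $\E\|J_n-\mathcal A_n\mathcal R\|^2<\eps^2$ for large $n$.

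Gaussian integration by parts gives, for the $n$th system,
\[
\d\Pc_T\phi_n\,\mathbf w=\E\big[\d\phi_n(\mathbf x_T)(J_n-\mathcal A_n\mathcal R)\mathbf w\big]+\sum_i\langle\mathbf w,\mathbf w_i\rangle\,\E\big[\phi_n(\mathbf x_T)Z_i\big],
\]
where $Z_i\triangleq F_i\int_0^T\dot\gamma_i\cdot\d(W,\tilde W)-\partial_{\gamma_i}F_i$ is square integrable and does not depend on $n$. The Cauchy--Schwarz inequality now yields \eqref{eq:grad} with a constant independent of $n$. This is a contradiction.

(ii) Let $O$ have radius $\rho$, and set $\delta\triangleq\nu\rho/2$. The event $\sup_{t\leq1}|(W_t,\tilde W_t)|\leq1$ has positive probability. On it, the mild formulation bounds the state at time $1$ in $H^{1/4}\times Y$, uniformly over initial states in $\mathcal B$. By the Markov property, we may therefore assume that $\mathcal B$ is compact.

For an initial state in $\mathcal B$, choose the path $W$ so that $QW_t=-tf_0$. Choose $\tilde W$ so that $z$ reaches $0$ at time $1$ and stays there, which is possible because $\sigma>0$. After time $1$, $\frac{\d}{\d t}\|x\|\leq-\nu\|x\|+\delta$. Hence the state lies in $O$ for all $t$ beyond a time that depends only on $\mathcal B$ and $O$. The solution is continuous in the noise and the Wiener measure has full support, so $\Pc_t\mathbf 1_O>0$ on $\mathcal B$ for these $t$. This function is lower semicontinuous, and its infimum over the compact set $\mathcal B$ is therefore positive.
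\end{proof}

\end{document}
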